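# A SHORT CONVERGENCE PROOF FOR AN INERTIAL BREGMAN EXTRAGRADIENT-LIKE ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the weak convergence theorem of Ceng, Yao and Yin for two pseudomonotone variational inequalities and a common fixed point problem. The space is $p$-uniformly convex and uniformly smooth, with a weakly sequentially continuous duality mapping. We make explicit two conditions that the original argument uses without assuming them: the first cut must retain the solutions, and the operators must be pseudomonotone near the feasible set, unless that set has interior points. Two examples show that the theorem is false if either condition is omitted. Under these conditions, the boundedness of the iterates is automatic, and the fixed point mappings need not be uniformly continuous.

**Keywords:** variational inequality, pseudomonotone operator, fixed point, Bregman projection, line search.

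**MSC2020:** 47H05, 47H10, 47J25, 65K15.

## 1. Introduction

Let $E$ be a real Banach space, $C\subset E$ a nonempty closed convex set and $A:E\to E^*$ an operator. The variational inequality problem asks for a point $z\in C$ with
$$\langle Az,x-z\rangle\ge0,\quad\forall x\in C. \tag{1}$$
We write $\mathrm{VI}(C,A)$ for the set of such points.

Korpelevich [11] solved (1) by the extragradient method. Solodov and Svaiter [16] and He [9] used a line search to cut the current iterate off from the solutions by a half-space. Iusem and Nasri [10] studied a method of this type in Banach spaces. Vuong [17] treated pseudomonotone operators in infinite dimensions by perturbing the test point. Shehu et al. [15] added inertia to a line search method, for affine $C$. Ceng, Liou and Yin [2] included fixed point constraints given by Bregman relatively asymptotically nonexpansive and relatively nonexpansive mappings. Ceng, Yao and Yin [3] proposed an inertial algorithm for two variational inequalities under such constraints. Their main result, [3, Theorem 3.1], states that its iterates converge weakly to a common solution if and only if they are bounded, provided an asymptotic regularity condition holds.

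In this paper we simplify the proof of that theorem. **As printed, the theorem is false** (Examples 3.1 and 3.2), because its proof treats two auxiliary points as if they belonged to $C$. We prove it under the conditions (H1) and (H2) of Section 3, which supply what is used at those two places. Neither can be omitted. Like the original, our theorem concerns a sequence that the algorithm actually generates. We also give a variant of the algorithm that is always defined and does not need (H1).

The simplification comes from three observations.

1. One exact identity handles the inertial step and both averaging steps. The gauge of uniform convexity and the auxiliary function $V_{f_p}$ of [3] are not needed.
2. The iterates move less and less, and each new point lies in the set onto which we projected. This replaces the error bound for distances to half-spaces and the second uniform convexity argument of [3].
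3. Along a sequence converging weakly to a non-solution, the cuts are uniformly deep. We see this by testing pseudomonotonicity on one fixed ball, with no sequence of perturbations and no case distinction on the step sizes.

The ball argument is a fixed-radius form of the perturbation idea of [17], and it begins with Minty's classical segment trick. The identity is the three-point identity [4] in the averaged form familiar from [1]. Lemma 3.1 is standard and also appears in [3]. The overall scheme, with its final uniqueness step, goes back to Opial [12] and Reich [13].

## 2. Preliminaries

Throughout, $E$ is $p$-uniformly convex and uniformly smooth, with $2\le p<\infty$. Let $f=\|\cdot\|^p/p$, let $J=\nabla f$ be the duality mapping, and put
$$D(x,y)=f(x)-f(y)-\langle Jy,x-y\rangle .$$
We use the following standard facts; see [5, 14, 18].

**(P1)** $E$ is reflexive, and $J:E\to E^*$ is a bijection with $\|Jx\|=\|x\|^{p-1}$. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets.

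**(P2)** For some $\kappa>0$ and all $x,y\in E$,
$$\kappa\|x-y\|^p\le D(x,y)\le\langle Jx-Jy,x-y\rangle .$$

**(P3)** If $W\subset E$ is nonempty, closed and convex, then $D(\cdot,a)$ has a unique minimizer $\Pi_Wa$ on $W$. For all $z\in W$,
$$\langle Ja-J\Pi_Wa,\,z-\Pi_Wa\rangle\le0,\qquad D(z,\Pi_Wa)+D(\Pi_Wa,a)\le D(z,a).$$

Thus, for bounded sequences, the statements $a_n-b_n\to0$, $Ja_n-Jb_n\to0$ and $D(a_n,b_n)\to0$ are equivalent. Also, a uniformly continuous map on a convex set is bounded on bounded subsets, as one sees by subdividing segments.

An operator $A$ is *pseudomonotone* on $K$ if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in K$.

For $S:C\to C$, let $\widehat{\mathrm{Fix}}(S)$ be the set of weak limits of sequences $\{z_k\}\subset C$ with $z_k-Sz_k\to0$. The mapping $S$ is *Bregman relatively asymptotically nonexpansive* if $\widehat{\mathrm{Fix}}(S)=\mathrm{Fix}(S)\ne\emptyset$ and there are numbers $0\le\theta_n\to0$ with
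$$D(z,S^nx)\le(1+\theta_n)D(z,x),\quad\forall z\in\mathrm{Fix}(S),\ x\in C,\ n\ge1 .$$
It is *Bregman relatively nonexpansive* if this holds with $\theta_n\equiv0$.

**Lemma 2.1.** *For $z,s,a,b\in E$ and $\beta\in[0,1]$,*
$$\begin{aligned}&D(z,s)+\beta D(s,a)+(1-\beta)D(s,b)\\&\qquad=\beta D(z,a)+(1-\beta)D(z,b)+\langle\beta Ja+(1-\beta)Jb-Js,\,z-s\rangle .\end{aligned}$$

*Proof.* The definition of $D$ gives $D(z,s)+D(s,a)=D(z,a)+\langle Ja-Js,z-s\rangle$. Average this with the same identity for $b$. □

## 3. Main results

We assume the following conditions, taken from [3].

**(C1)** $S:C\to C$ is Bregman relatively asymptotically nonexpansive, with sequence $\{\theta_n\}$.

**(C2)** $S_1,\dots,S_N:C\to C$ are Bregman relatively nonexpansive. They are used cyclically: $S_{n+N}=S_n$ for $n\ge1$.

**(C3)** For $i=1,2$, the operator $A_i:E\to E^*$ is pseudomonotone on $C$ and uniformly continuous on a convex set $G\supset C$. Moreover, $\|A_iz\|\le\liminf_k\|A_iz_k\|$ whenever $z_k\in C$ and $z_k\rightharpoonup z$.

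**(C4)** $\Omega:=\mathrm{VI}(C,A_1)\cap\mathrm{VI}(C,A_2)\cap\mathrm{Fix}(S)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i)\ne\emptyset$.

The wording of [3] can mean $G=C$ or $G=E$, and we cover both. That paper also assumes that $S,S_1,\dots,S_N$ are uniformly continuous and that $\sum\theta_n<\infty$. Theorem 3.1 below needs neither assumption.

Fix $\mu_i>0$, $\lambda_i\in(0,1/\mu_i)$ and $l_i\in(0,1)$ for $i=1,2$. Both line searches of [3] are instances of the following construction, in which we drop the index $i$. Given a point $a$, put $y=\Pi_CJ^{-1}(Ja-\lambda Aa)$. Let $\tau$ be the largest of $1,l,l^2,\dots$ with
$$\langle Aa-A(a-\tau(a-y)),\,a-y\rangle\le\frac\mu2D(a,y). \tag{2}$$
Put $t=a-\tau(a-y)$, and define the *cut*
$$H(a)=\Big\{x\in C:\ \langle At,a-x\rangle\ge\frac{\tau}{2\lambda}D(a,y)\Big\}. \tag{3}$$
For $a\in G$, the number $\tau$ exists because $A$ is continuous on the segment $[a,y]$. We write $H_i(a)$ for the cut belonging to $A_i$.

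**Algorithm 3.1** ([3]). Take $x_0,x_1\in C$, $\epsilon>0$ and a summable sequence $\ell_n>0$. Take $\alpha_n,\beta_n\in(0,1)$ with $\liminf\alpha_n(1-\alpha_n)>0$ and $\liminf\beta_n(1-\beta_n)>0$. For $n\ge1$, proceed as follows.

**Step 1.** Put $\hat x_n=x_n+S_nx_n-S_nx_{n-1}$. Choose $\epsilon_n\in[0,\epsilon]$ with $\epsilon_n\|J\hat x_n-Jx_n\|\le\ell_n$, and define $g_n,s_n$ by
$$Jg_n=(1-\epsilon_n)Jx_n+\epsilon_nJ\hat x_n,\qquad Js_n=\beta_nJS_nx_n+(1-\beta_n)Jg_n .$$

**Step 2.** Put $v_n=\Pi_{C_n\cap Q_n}s_n$, where $C_n=H_1(s_n)$ and
$$Q_n=\{x\in C: D(x,g_n)\le D(x,x_n)+\langle Jx_n-Jg_n,x-\hat x_n\rangle\}.$$

**Step 3.** Put $\bar C_n=H_2(v_n)$, and define $w_n$ by $Jw_n=\alpha_nJv_n+(1-\alpha_n)JS^nv_n$.

**Step 4.** Put $x_{n+1}=\Pi_{\bar C_n\cap\bar Q_n}v_n$, where
$$\bar Q_n=\{x\in C: D(x,w_n)\le(1+\theta_n)D(x,v_n)\}.$$

As in [3], projections are defined only onto nonempty closed convex sets. We say that the algorithm *generates* $\{x_n\}$ if all its line searches stop and all its projections are defined. Contrary to [3, Lemma 3.2], this is not automatic. If $A_1=0$ and $s_n\notin C$, then $C_n$ is empty. In a Hilbert space with $p=2$, $\theta_n>0$ and $w_n\ne v_n$, the set $\bar Q_n$ is $C$ with an open ball removed, and need not be convex. Theorem 3.2 avoids both difficulties.

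The two additional conditions are these.

**(H1)** For all large $n$, $s_n\in G$ and $\Omega\subset C_n$.

**(H2)** $A_1$ and $A_2$ are continuous and pseudomonotone on some convex set $K\supset C$ whose interior meets $C$.

By Lemma 3.1 below, (H1) holds whenever $s_n\in C$ for large $n$. The proof in [3] uses $s_n\in C$ in its Lemma 3.1, and $\Omega\subset C_n$ in its estimate of $D(z,v_n)$. Condition (H2) follows from (C3) if $C$ has an interior point, and it holds if the operators are continuous and pseudomonotone on $E$. Formula (16) of [3] uses pseudomonotonicity at a point that may lie outside $C$.

In the next three lemmas, $A$ is either $A_1$ or $A_2$.

**Lemma 3.1.** *If $a\in C$, then $\mathrm{VI}(C,A)\subset H(a)$.*

*Proof.* Let $z\in\mathrm{VI}(C,A)$. Since $t\in C$, pseudomonotonicity gives $\langle At,t-z\rangle\ge0$. By (P3) and (P2), $\lambda\langle Aa,a-y\rangle\ge\langle Ja-Jy,a-y\rangle\ge D(a,y)$. Together with (2), these give
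$$\langle At,a-z\rangle\ge\tau\langle At,a-y\rangle\ge\tau\Big(\frac1\lambda-\frac\mu2\Big)D(a,y)\ge\frac{\tau}{2\lambda}D(a,y).\qquad\square$$

**Lemma 3.2.** *Assume (H2). If $b_k\in C$ and $b_k\rightharpoonup z\notin\mathrm{VI}(C,A)$, then $\liminf_k\langle Ab_k,b_k-u\rangle>0$ for some $u\in C$.*

*Proof.* We have $z\in C$, so $\langle Az,z-x\rangle>0$ for some $x\in C$. In particular $Az\ne0$. By continuity, $\langle Au,z-u\rangle>0$ for $u=z+\rho(x-z)$ with small $\rho>0$. Moving $u$ slightly towards a point of $C\cap\operatorname{int}K$, we may assume that $u\in C\cap\operatorname{int}K$.

Since $A$ is continuous at $u$ and the bounded sequence $\{b_k\}$ converges weakly to $z$, there are $k_0$ and a ball $B(u,r)\subset K$ such that
$$\langle Au',b_k-u'\rangle>0,\quad\forall u'\in B(u,r),\ k\ge k_0 .$$
Pseudomonotonicity gives $\langle Ab_k,b_k-u'\rangle\ge0$. Taking the infimum over $u'$, we get $\langle Ab_k,b_k-u\rangle\ge r\|Ab_k\|$. By (C3), $\liminf_k\|Ab_k\|\ge\|Az\|>0$. □

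**Lemma 3.3.** *Assume (H2). If $a_k\in G$, $b_k\in H(a_k)$, $a_k-b_k\to0$ and $b_k\rightharpoonup z$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* Let $y_k,\tau_k,t_k$ be the objects attached to $a_k$ in (2) and (3). The sequences $\{a_k\}$ and $\{Aa_k\}$ are bounded. By (P3), $D(z,y_k)\le D(z,J^{-1}(Ja_k-\lambda Aa_k))$. Hence $\{y_k\}$, $\{t_k\}$ and $\{At_k\}$ are bounded as well.

Suppose that $z\notin\mathrm{VI}(C,A)$, and take $u$ from Lemma 3.2. By (P3),
$$\lambda\langle Aa_k,a_k-u\rangle\le\lambda\langle Aa_k,a_k-y_k\rangle+\langle Ja_k-Jy_k,y_k-u\rangle .$$
The left side has a positive lower limit, because $a_k-b_k\to0$ and $Aa_k-Ab_k\to0$. The right side tends to $0$ along any subsequence on which $D(a_k,y_k)\to0$. Hence $D(a_k,y_k)\ge\delta$ for some $\delta>0$ and all large $k$.

By uniform continuity, there is $\sigma\in(0,1)$, independent of $k$, such that the left side of (2) at $a=a_k$ is at most $\mu\delta/2$ for every $\tau\in(0,\sigma]$. So $\tau_k\ge l\sigma$ for large $k$. Since $b_k\in H(a_k)$, we reach the contradiction
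$$0<\frac{l\sigma\delta}{2\lambda}\le\langle At_k,a_k-b_k\rangle\to0 .\qquad\square$$

We can now prove the convergence theorem.

**Theorem 3.1.** *Assume that $J$ is weakly sequentially continuous and that (C1)–(C4) hold. Let Algorithm 3.1 generate $\{x_n\}$, and assume (H1), (H2) and $S^{n+1}v_n-S^nv_n\to0$. Then $\{x_n\}$ is bounded and converges weakly to a point of $\Omega$. In particular, the equivalence asserted in [3, Theorem 3.1] holds.*

*Proof.* We consider only large $n$.

*(i) Descent.* Fix $z\in\Omega$ and put $d_n=D(z,x_n)$. The variable $x$ cancels from the inequality defining $Q_n$. As $Q_n$ is nonempty, it equals $C$. Lemma 2.1 and (C1) give
$$D(z,w_n)+\alpha_nD(w_n,v_n)+(1-\alpha_n)D(w_n,S^nv_n)\le(1+\theta_n)D(z,v_n), \tag{4}$$
so $z\in\bar Q_n$. Also $z\in\bar C_n$ by Lemma 3.1, and $z\in C_n$ by (H1). Applying (P3) twice, we get
$$d_{n+1}+D(x_{n+1},v_n)+D(v_n,s_n)\le D(z,s_n). \tag{5}$$
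The vector $\beta_nJS_nx_n+(1-\beta_n)Jx_n-Js_n=(1-\beta_n)(Jx_n-Jg_n)$ has norm at most $\ell_n$. So Lemma 2.1 and (C2) give
$$D(z,s_n)+\beta_nD(s_n,S_nx_n)+(1-\beta_n)D(s_n,x_n)\le d_n+\ell_n\|z-s_n\|. \tag{6}$$

By (P2), $\|z-s_n\|\le c(1+D(z,s_n))$ with $c=1+1/\kappa$. Thus (5) and (6) yield
$$1+d_{n+1}\le1+D(z,s_n)\le\frac{1+d_n}{1-c\ell_n}.$$
Since $\sum\ell_n<\infty$, the sequences $\{x_n\}$ and $\{s_n\}$ are bounded. Put $M=\sup_n\|z-s_n\|$. Adding (5) and (6), we obtain
$$d_{n+1}+D(x_{n+1},v_n)+D(v_n,s_n)+\beta_nD(s_n,S_nx_n)+(1-\beta_n)D(s_n,x_n)\le d_n+M\ell_n .$$
Hence $d_n+M\sum_{j\ge n}\ell_j$ is nonincreasing. It follows that $\{d_n\}$ converges and that the four distances on the left tend to $0$.

Since $x_{n+1}\in\bar Q_n$, we have $D(x_{n+1},w_n)\le(1+\theta_n)D(x_{n+1},v_n)\to0$. So $w_n-v_n\to0$, and therefore $(1-\alpha_n)(JS^nv_n-Jv_n)=Jw_n-Jv_n\to0$. Altogether,
$$\text{each of } s_n,\ v_n,\ x_{n+1},\ S_nx_n,\ S^nv_n \text{ differs from } x_n \text{ by a norm-null sequence.} \tag{7}$$

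*(ii) Weak cluster points lie in $\Omega$.* Let $x_{n_k}\rightharpoonup z$. By (7), Lemma 3.3 applies to the pairs $(s_{n_k},v_{n_k})$ for $A_1$, and to the pairs $(v_{n_k},x_{n_k+1})$ for $A_2$. Thus $z$ solves both variational inequalities.

The points $z_k=S^{n_k}v_{n_k}$ converge weakly to $z$ by (7), and $Sz_k-z_k\to0$ by hypothesis. So $z\in\widehat{\mathrm{Fix}}(S)=\mathrm{Fix}(S)$.

For $1\le i\le N$, choose $m_k\in[n_k,n_k+N)$ with $m_k\equiv i\pmod N$. By (7), $x_{m_k}\rightharpoonup z$ and $x_{m_k}-S_ix_{m_k}\to0$. So $z\in\mathrm{Fix}(S_i)$.

*(iii) Uniqueness.* Let $z,z'$ be weak cluster points. By (i) and (ii),
$$\langle Jx_n,z-z'\rangle=f(z)-f(z')-D(z,x_n)+D(z',x_n)$$
converges. Passing to the two subsequences and using the weak sequential continuity of $J$, we get $\langle Jz-Jz',z-z'\rangle=0$. By (P2), $z=z'$. As $E$ is reflexive and $\{x_n\}$ is bounded, the whole sequence converges weakly. □

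**Remark 3.1.** Condition (H2) enters only through Lemma 3.2. It is not needed for an operator that is monotone on $C$: for $u\in C$ with $\langle Au,z-u\rangle>0$, we then have $\langle Ab_k,b_k-u\rangle\ge\langle Au,b_k-u\rangle\to\langle Au,z-u\rangle$. Nor is it needed if $\dim E<\infty$, since then $b_k\to z$ in norm and we may take $u=x$.

The same proof covers a variant in which the sets $Q_n$ and $\bar Q_n$ do not appear.

**Theorem 3.2.** *Assume that $J$ is weakly sequentially continuous, that (C1)–(C4) and (H2) hold, and that $\sum\theta_n<\infty$. Replace Steps 2 and 4 of Algorithm 3.1 by*
$$\tilde s_n=\Pi_Cs_n,\qquad v_n=\Pi_{H_1(\tilde s_n)}\tilde s_n,\qquad x_{n+1}=\Pi_{H_2(v_n)}w_n .$$
*Then $\{x_n\}$ is always defined. If $S^{n+1}v_n-S^nv_n\to0$, it converges weakly to a point of $\Omega$.*

*Proof.* Both cuts are closed and convex, and they contain $\Omega$ by Lemma 3.1. Inequalities (4) and (6) are unchanged. In place of (5), (P3) gives
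$$d_{n+1}+D(x_{n+1},w_n)\le D(z,w_n),\qquad D(z,v_n)+D(v_n,\tilde s_n)+D(\tilde s_n,s_n)\le D(z,s_n).$$
Hence, for large $n$,
$$1+d_{n+1}\le(1+\theta_n)(1+D(z,s_n))\le\frac{(1+\theta_n)(1+d_n)}{1-c\ell_n},$$
so $\{x_n\}$ and $\{s_n\}$ are bounded. Now add the two projection inequalities to (4) and (6). The error term $M\ell_n+\theta_nD(z,v_n)$ is summable. As before, $\{d_n\}$ converges and (7) holds, together with $\tilde s_n-x_n\to0$. Parts (ii) and (iii) apply with $\tilde s_n$ in place of $s_n$. □

We finish by showing that neither (H1) nor (H2) can be removed from Theorem 3.1. Both examples satisfy every printed hypothesis of [3, Theorem 3.1]. In both, $E$ is a Hilbert space, $p=2$, $S=I$, $\theta_n=0$, $\epsilon=\mu_i=1$, $\alpha_n=\lambda_i=l_i=\frac12$ and $x_0=x_1$. Thus $\bar Q_n=C$. Also $Q_n=C$, because we use only $\epsilon_n\in\{0,1\}$, that is, $g_n\in\{x_n,\hat x_n\}$.

**Example 3.1** (failure without (H1)). Let $E=\mathbb R$, $C=[0,1]$, $N=2$, $S_1=0$, $S_2=I$ and $A_2=0$. Then $x_{n+1}=v_n$. Put $\beta_n=\frac34$ for odd $n$ and $\beta_n=\frac13$ for even $n$. For $\delta=4^{-k}$ with $k\ge1$, set
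$$\eta(\delta)=\frac{\delta^2}{4(1+\delta)},\qquad A_1(-\delta/2)=-\eta(\delta),\qquad A_1(-\delta)=-\eta(\delta)-\frac\delta4 .$$
Let $A_1$ be affine between consecutive nodes, constant on $(-\infty,-\frac14]$ and zero on $[0,\infty)$. It is uniformly continuous. Being negative on $(-\infty,0)$ and zero elsewhere, it is pseudomonotone on $\mathbb R$. So (H2) holds, and $\Omega=\{0\}$.

When $\epsilon_n=0$, an odd step divides the iterate by $4$ and an even step leaves it fixed. Start from the value $1$ at an odd index, and use $\epsilon_n=0$ until $k$ odd steps have been made. We reach an even $n$ with $x_{n-1}=4\delta$ and $x_n=\delta=4^{-k}$.

Now take $\epsilon_n=1$. Then $g_n=-2\delta$ and $s_n=-\delta$, and the line search at $a=s_n$ has $y=0$. Test (2) fails for $\tau=1$ and holds with equality for $\tau=\frac12$. Therefore
$$C_n=\{x\in[0,1]:\eta(\delta)(x+\delta)\ge\delta^2/4\}=\{1\},$$
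and $x_{n+1}=1$ at an odd index.

Starting from $x_1=1$, do this for $k=1,2,\dots$ in turn. The numbers $\ell_n=2^{-n}+\epsilon_n|\hat x_n-x_n|$ are summable, since round $k$ contributes $3\cdot4^{-k}$ to the second term. The generated sequence is bounded and has both $0$ and $1$ as cluster points.

**Example 3.2** (failure without (H2)). Genel and Lindenstrauss [6] constructed a bounded closed convex set $B\subset\ell^2$, a nonexpansive map $T:B\to B$ and a point $b_1\in B$ such that the sequence $b_{n+1}=(b_n+Tb_n)/2$ does not converge in norm. It is classical that $\widehat{\mathrm{Fix}}(T)=\mathrm{Fix}(T)\ne\emptyset$ and $b_n-Tb_n\to0$; see [7, 8]. A norm cluster point of $\{b_n\}$ would be a fixed point, the distance to it would be nonincreasing, and the sequence would converge. So there is no such point, and the Lipschitz function
$$\varphi(b)=\min\Big\{1,\ \inf_n\big(2^{-n}+\|b-b_n\|\big)\Big\}$$
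is positive on $\ell^2$. It satisfies $\varphi(b_n)\le2^{-n}$.

Let $E=\mathbb R^2\times\ell^2$, $C=[0,1]\times\{0\}\times B$, $N=1$, $A_1=0$ and
$$S_1(r,0,b)=(r,0,Tb),\qquad A_2(r,\xi,b)=(\sin\varphi(b),\cos\varphi(b),0).$$
The operator $A_2$ is Lipschitz and has constant norm $1$. For $x,x'\in C$ with first coordinates $r,r'$, both $\langle A_2x,x'-x\rangle$ and $\langle A_2x',x'-x\rangle$ have the sign of $r'-r$. So (C3) holds, and $\Omega=\{0\}\times\{0\}\times\mathrm{Fix}(T)$.

Take $\epsilon_n=0$, $\beta_n=\frac12$ and $x_1=(1,0,b_1)$. Then $s_n\in C$, so (H1) holds. Put $\gamma_n=\sin\varphi(b_{n+1})\in(0,2^{-n-1}]$. If $x_n=(r_n,0,b_n)$ with $r_n\ge\frac12$, then $v_n=s_n=(r_n,0,b_{n+1})$. The line search at $v_n$ gives $y=(r_n-\gamma_n/2,0,b_{n+1})$ and $\tau=1$. Hence $\bar C_n=\{(r,0,b)\in C:r\le r_n-\gamma_n/8\}$ and
$$x_{n+1}=(r_n-\gamma_n/8,\,0,\,b_{n+1}).$$
By induction, $r_n\ge\frac{15}{16}$ for all $n$. The generated sequence is bounded, but none of its weak cluster points lies in $\Omega$.

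## 4. Conclusion

The convergence theorem of [3] is false without further conditions. Under (H1) and (H2), it follows from one Bregman identity, the projection inequality and one lemma on cuts. The proof also shows that the iterates are automatically bounded, and it uses neither the uniform continuity of the fixed point mappings nor the summability of $\{\theta_n\}$. When $\{\theta_n\}$ is summable, a small change to the algorithm makes it always defined and removes (H1).
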